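\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\allowdisplaybreaks

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfO}{\mathbf{O}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfd}{\bm{\delta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
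\newtheorem{rem}{Remark}

\begin{document}

\title{On the Monotonicity in Dimension of the Secrecy-Capacity of the Amplitude Constrained Vector Gaussian Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether each additional dimension helps in the degraded Gaussian wiretap channel with white noise, when the peak power per dimension, and possibly also the average power per dimension, is held fixed. It does: the secrecy-capacity per dimension is strictly increasing in the dimension $n$, at every power level, including those at which the optimal input is unknown. The same holds for the point-to-point capacity and for the minimax risk of a normal mean in a ball. The proof lifts any admissible nonzero input to an explicit admissible input in any higher dimension, whose minimum mean squared error per dimension is strictly larger at all noise levels simultaneously. Under the peak constraint alone, let $\bar\sfR_n$ be the largest radius for which the uniform distribution on the boundary sphere is optimal. It is shown that $\bar\sfR_n/\sqrt n$ increases strictly to its known limit $c$, and that $c\sqrt{n-1}<\bar\sfR_n<c\sqrt n$ for every $n$.
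\end{abstract}

\section{Introduction}

A transmitter sends $\bfX\in\bbR^n$, and a legitimate receiver and an eavesdropper observe, respectively,
\begin{equation}
\bfY_1=\bfX+\sigma_1\bfZ_1,\qquad \bfY_2=\bfX+\sigma_2\bfZ_2,
\end{equation}
where $0<\sigma_1<\sigma_2$ and $\bfZ_1,\bfZ_2$ are standard Gaussian vectors independent of $\bfX$. The admissible inputs form the set
\begin{equation}
\cF_n=\left\{\bfX\in\bbR^n:\ \|\bfX\|^2\le n\sfP\ \text{a.s.},\ \ \bbE\|\bfX\|^2\le n\sfp\right\},
\end{equation}
where $\sfP$ and $\sfp$ are the peak and average powers per dimension. The choice $\sfp=\sfP$ leaves only the amplitude constraint $\|\bfX\|\le\sfR=\sqrt{n\sfP}$. Since the channel is degraded, its secrecy-capacity is
\begin{equation}\label{eq:Cn}
C_n=\max_{\bfX\in\cF_n} I(\bfX;\bfY_1)-I(\bfX;\bfY_2).
\end{equation}
Without the peak constraint, the secrecy-capacity per dimension does not depend on $n$ and equals
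\begin{equation}\label{eq:CG}
C_G=\frac12\log\frac{1+\sfp/\sigma_1^2}{1+\sfp/\sigma_2^2}.
\end{equation}
With the peak constraint, $C_n/n$ reaches $C_G$ only in the limit $n\to\infty$.

Our question is whether this convergence is monotone. It is prompted by \cite[Fig.~1]{FBD22}, where the normalized size of the small amplitude regime is seen to rise with $n$. We prove that this observation holds in all dimensions, and that $C_n/n$ itself rises with $n$, both inside and outside that regime. The proof for $C_n/n$ uses no information about the shape of the optimal input.

\subsection{Notation}
Logarithms are natural. The symbol $\bfZ$ stands for a standard Gaussian vector of the appropriate dimension, independent of everything else. A random vector is isotropic if its law is invariant under the orthogonal group, and $\bfX_\sfR$ is uniform on the sphere of radius $\sfR$. We write
\begin{equation}
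\mmse(\bfX;s)=\bbE\left\|\bfX-\bbE[\bfX\mid\bfX+\sqrt s\bfZ]\right\|^2,\qquad g_\sfp(s)=\frac{\sfp s}{\sfp+s}.
\end{equation}
If $\bfX\in\bbR^d$ and $\bbE\|\bfX\|^2\le d\sfp$, then multiplying the observation by $\sfp/(\sfp+s)$ gives the linear bound
\begin{equation}\label{eq:linear}
\mmse(\bfX;s)\le d\,g_\sfp(s).
\end{equation}
Let $L_n(t)$ be the moment generating function of one coordinate of a uniform unit vector in $\bbR^n$, and let $j_k$ be the positive zeros of the Bessel function $J_{n/2-1}$. Then \cite{Watson}
\begin{equation}\label{eq:h}
L_n(t)=\prod_{k\ge1}\left(1+\frac{t^2}{j_k^2}\right),\qquad
\sfh_{\frac n2}(t)=\frac{\mathsf I_{n/2}(t)}{\mathsf I_{n/2-1}(t)}=\frac{L_n'(t)}{L_n(t)},
\end{equation}
where $\mathsf I_v$ is the modified Bessel function. On $t>0$, the function $\sfh_{n/2}$ increases strictly from $0$ to $1$, while $\sfh_{n/2}(t)/t$ is bounded and strictly decreasing.

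\subsection{Literature Review}
The formula \eqref{eq:Cn} goes back to Wyner \cite{Wyner}, and \eqref{eq:CG} is due to Leung-Yan-Cheong and Hellman \cite{LH}. The use of the I-MMSE relationship \cite{GSV} for wiretap problems follows \cite{Bustin}. Under a peak constraint, optimal inputs are known to have finitely many amplitudes; see \cite{Smith,RC} for a single receiver and \cite{Ozel,DytsoITW} for the wiretap channel. Outside special ranges of parameters, these amplitudes and their probabilities are found numerically.

The regime in which one sphere is optimal was studied for minimax estimation by Berry \cite{Berry} and by Marchand and Perron \cite{MP}, and for the point-to-point channel by Dytso, Al, Poor and Shamai \cite{DAPS}. The last two works find the limit of the normalized threshold and give sufficient conditions in finite dimension, such as $\sfR\le\sigma\sqrt n$ for noise variance $\sigma^2$. Favano, Barletta and Dytso \cite{FBD22,FBD23} obtained the threshold equation and its limit for the wiretap channel under a sign-change hypothesis. Liu, Xu and Xu \cite{LXX} recently proved that hypothesis. They also showed that the threshold increases with the eavesdropper's noise variance, and that a mixture of the origin and the sphere is optimal just above it.

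The convergence of the per-dimension capacity and minimax risk to their Gaussian values is classical \cite{Shannon,Pinsker}. To our knowledge, monotonicity in $n$ has not been proved for the optimal value or for the threshold in any of these three problems. The closest result in spirit is the monotonicity of entropy in the central limit theorem, due to Artstein, Ball, Barthe and Naor \cite{ABBN}; see \cite{TV} for a proof through estimation. The averaging over projections in Section~\ref{sec:A} is modeled on the variance drop argument of \cite{ABBN,MB}.

\section{Assumptions and Motivations}

\subsection{Assumptions}
Throughout, the noise is white and Gaussian, and $0<\sfp\le\sfP<\infty$. The powers and noise variances stay fixed as $n$ varies. The results on the small amplitude regime concern the amplitude constraint alone, that is, $\sfp=\sfP$.

\subsection{Superadditivity Is Not Enough}
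Concatenating independent inputs gives $C_{n+n'}\ge C_n+C_{n'}$. Hence $C_N/N\ge C_n/n$ whenever $n$ divides $N$. This does not compare dimension $2$ with dimension $3$, and for a general input alphabet the comparison can fail.

For example, restrict the coordinates to $\{0,1\}$ and require $\|\bfX\|^2\le n/2$. There are three admissible inputs for $n=2$ and four for $n=3$. As $\sigma_1\to0$ and $\sigma_2\to\infty$, the secrecy-capacities per dimension tend to $\frac12\log3$ and $\frac13\log4$, and the first is larger. A proof of monotonicity must therefore use more than the additivity of the constraint.

\subsection{Connections to Other Optimization Problems}
The I-MMSE relationship \cite{GSV} reads
\begin{equation}\label{eq:immse}
I(\bfX;\bfY_1)-I(\bfX;\bfY_2)=\frac12\int_{\sigma_1^2}^{\sigma_2^2}\frac{\mmse(\bfX;s)}{s^2}\,\rmd s.
\end{equation}
It was observed in \cite{FBD22} that the wiretap problem thereby interpolates between the point-to-point and the MMSE problems. To treat the three together, let $\omega$ be a nonzero finite positive measure on $(0,\infty)$, which we call a \emph{weight}, and put
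\begin{equation}
J_\omega(\bfX)=\int\mmse(\bfX;s)\,\omega(\rmd s),\qquad
V_n=\sup_{\bfX\in\cF_n}J_\omega(\bfX),\qquad
G_\omega(\sfp)=\int g_\sfp(s)\,\omega(\rmd s).
\end{equation}
The cases of interest are the following.
\begin{itemize}
\item If $\omega(\rmd s)=\rmd s/(2s^2)$ on $[\sigma_1^2,\sigma_2^2]$, then $V_n=C_n$ and $G_\omega(\sfp)=C_G$.
\item If $\omega(\rmd s)=\rmd s/(2s^2)$ on $[\sigma^2,\infty)$, then $V_n$ is the point-to-point capacity and $G_\omega(\sfp)=\frac12\log(1+\sfp/\sigma^2)$.
\item If $\omega$ is a unit mass at $\sigma^2$ and $\sfp=\sfP$, then by the minimax theorem $V_n$ is the minimax quadratic risk for a normal mean in the ball of radius $\sqrt{n\sfP}$, and $G_\omega(\sfP)$ is Pinsker's bound.
\end{itemize}

\section{Main Results}

\subsection{Lifting an Input to a Higher Dimension}
Let $1\le n<N$, and let $\bfX\in\bbR^n$ satisfy
\begin{equation}\label{eq:hyp}
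\|\bfX\|^2\le n\sfP\ \text{a.s.},\qquad \bbE\|\bfX\|^2=n\sfp>0.
\end{equation}
Define
\begin{equation}
T=\|\bfX\|^2+(N-n)\sfP,\qquad \theta=\frac{\|\bfX\|^2}{T},\qquad k(u)=u^{\frac N2-1}\rme^{-\frac{u}{2\sfp}}.
\end{equation}
The peak constraint gives $T\le N\sfP$ and $\theta\le n/N$. Hence
\begin{equation}\label{eq:mu}
\int\psi\,\rmd\mu=\bbE\left[\theta\,\psi(T)+\frac{n-N\theta}{2Tk(T)}\int_0^T\psi(u)k(u)\,\rmd u\right]
\end{equation}
defines a finite positive measure $\mu$ on $[0,N\sfP]$. Let $m$ be its total mass. The \emph{lift} of $\bfX$ is the isotropic vector $\bfX^\uparrow\in\bbR^N$ whose squared norm has law $\mu/m$. It does not depend on any noise variance.

\begin{theorem}\label{thm:lift}
Under \eqref{eq:hyp}, we have $m\ge n/N$, $\|\bfX^\uparrow\|^2\le N\sfP$ and $\bbE\|\bfX^\uparrow\|^2=N\sfp$. Moreover, for every $s>0$,
\begin{equation}\label{eq:deficit}
0\le m\left(Ng_\sfp(s)-\mmse(\bfX^\uparrow;s)\right)<ng_\sfp(s)-\mmse(\bfX;s).
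\end{equation}
In particular,
\begin{equation}\label{eq:lift}
\frac{\mmse(\bfX^\uparrow;s)}{N}>\frac{\mmse(\bfX;s)}{n}\qquad\text{for all }s>0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:lift}.
\end{IEEEproof}

\begin{rem}\label{rem:lift}
The function $k$ is proportional to the density of the squared norm of an $\mathcal N(\mathbf 0,\sfp\bfI_N)$ vector. Thus each shell of $\bfX$ becomes a shell of squared radius $T$, together with a Gaussian vector conditioned to lie inside that shell. On the outer shell $\theta=n/N$ and the Gaussian part is absent, so $\bfX_{\sqrt{n\sfP}}$ lifts to $\bfX_{\sqrt{N\sfP}}$.

As another example, let $n=1$, $N=2$ and $\sfP=1$, and let $\bfX$ take the values $\pm1$ with probability $\sfp/2$ each and $0$ otherwise. Then $\mu$ has an atom of size $\sfp/2$ at $u=2$ and the density $\frac{1-\sfp}{2}\rme^{(1-u)/(2\sfp)}$ on $[0,1]$.
\end{rem}

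\subsection{Capacity per Dimension}
The lift answers the question of the introduction.

\begin{theorem}\label{thm:cap}
For every weight $\omega$ and all $0<\sfp\le\sfP<\infty$,
\begin{equation}\label{eq:mono}
V_1<\frac{V_2}{2}<\frac{V_3}{3}<\cdots<G_\omega(\sfp).
\end{equation}
Moreover, for $n\ge2$,
\begin{equation}\label{eq:sandwich}
(n-1)\,G_\omega\!\left(\frac{n\sfp}{n-1}\right)<V_n<n\,G_\omega(\sfp).
\end{equation}
In particular, $C_n/n$ increases strictly to $C_G$, and $(1-\frac1n)C_G<C_n/n<C_G$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:cap}.
\end{IEEEproof}

The new content is \eqref{eq:mono}. The bounds \eqref{eq:sandwich} are elementary and of a kind familiar from Pinsker's theorem. They say that, at a given total power, the peak constraint costs less than the loss of one dimension.

\subsection{Size of the Small Amplitude Regime}
We now impose only $\|\bfX\|\le\sfR$. Let $\bar\sfR_n$ be the largest $\sfR$ for which $\bfX_\sfR$ maximizes $J_\omega$ under this constraint. For $z>0$ put
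\begin{equation}\label{eq:inf}
A_\infty(z)=\frac{4z}{(1+\sqrt{1+4z})^2},\qquad B_\infty(z)=\frac{z}{1+z}.
\end{equation}
Both functions increase from $0$ to $1$, so there is a unique $c>0$ such that
\begin{equation}\label{eq:c}
\int\left[A_\infty(c^2/s)+B_\infty(c^2/s)-1\right]\omega(\rmd s)=0.
\end{equation}
For the wiretap weight, $c$ is the constant $c(\sigma_1^2,\sigma_2^2)$ of \cite[Theorem~2]{FBD22}. At unit noise variance, $c\approx1.861$ for the point-to-point problem \cite{DAPS} and $c\approx1.151$ for the MMSE problem \cite{MP}.

\begin{theorem}\label{thm:thr}
For every weight $\omega$, the input $\bfX_\sfR$ is optimal if and only if $\sfR\le\bar\sfR_n$. The sequence $\bar\sfR_n/\sqrt n$ is strictly increasing, and
\begin{equation}\label{eq:inter}
c\sqrt{n-1}<\bar\sfR_n<c\sqrt n\qquad\text{for all }n\ge1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:thr}.
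\end{IEEEproof}

The thresholds therefore interlace with their asymptotic values, which recovers the known limits with an explicit error bound. The next statement is an immediate consequence.

\begin{corollary}
Consider the amplitude constraint alone, with any weight.
\begin{enumerate}
\item If $\sfP<c^2$, there is an integer $n_\star\le\lceil c^2/(c^2-\sfP)\rceil$ such that $\bfX_{\sqrt{n\sfP}}$ is optimal exactly in the dimensions $n\ge n_\star$. If $\sfP\ge c^2$, it is optimal in no dimension.
\item For a fixed $\sfR>0$, the least dimension in which $\bfX_\sfR$ is optimal is $\lfloor\sfR^2/c^2\rfloor+1$ or $\lfloor\sfR^2/c^2\rfloor+2$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} compares \eqref{eq:inter} with the thresholds computed in \cite{FBD22} and with the explicit sufficient radius $\sigma_1\sqrt{n(1-\sigma_1^2/\sigma_2^2)}$ given there.

\begin{table}[h]
\centering
\caption{Bounds on $\bar\sfR_n$ for $\sigma_1^2=1$ and $\sigma_2^2=10$, where $c\approx1.67419$}
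\label{tab}
\begin{tabular}{lcccccc}
\toprule
$n$ & 1 & 2 & 4 & 8 & 16 & 32\\
\midrule
Sufficient radius of \cite{FBD22} & 0.949 & 1.342 & 1.897 & 2.683 & 3.795 & 5.367\\
$c\sqrt{n-1}$ & 0 & 1.674 & 2.900 & 4.429 & 6.484 & 9.322\\
$\bar\sfR_n$, from \cite[Table~I]{FBD22} & 1.518 & 2.221 & 3.229 & 4.646 & 6.632 & 9.424\\
$c\sqrt n$ & 1.674 & 2.368 & 3.348 & 4.735 & 6.697 & 9.471\\
\bottomrule
\end{tabular}
\end{table}

\section{Beyond the Secrecy-Capacity}
A single lift works for all noise levels, so it also applies when several rates must be guaranteed at once. The rate-equivocation region $\mathcal R_n$ of the degraded channel \cite{Wyner,Ozel} is the union, over $\bfX\in\cF_n$, of the pairs $(R,R_e)$ with
\begin{equation}
0\le R_e\le R\le I(\bfX;\bfY_1),\qquad R_e\le I(\bfX;\bfY_1)-I(\bfX;\bfY_2).
\end{equation}

\begin{corollary}
If $n<N$, then $\frac1n\mathcal R_n\subseteq\frac1N\mathcal R_N$. Also, for any nonempty family $\Omega$ of weights, $\frac1n\sup_{\bfX\in\cF_n}\inf_{\omega\in\Omega}J_\omega(\bfX)$ is nondecreasing in $n$.
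\end{corollary}
\begin{IEEEproof}
Lift a nonzero $\bfX\in\cF_n$, using its actual average power in \eqref{eq:hyp}. Then $\bfX^\uparrow\in\cF_N$, and \eqref{eq:lift} gives $J_\omega(\bfX^\uparrow)/N>J_\omega(\bfX)/n$ for every weight. Both mutual information expressions above have the form $J_\omega$. The input $\bfX=\mathbf 0$ is trivial.
\end{IEEEproof}

The second statement covers the worst-case secrecy rate of a transmitter that knows only a set of possible pairs $\sigma_1<\sigma_2$.

\section{Proof of Theorem~\ref{thm:lift}}\label{sec:lift}
Fix $s>0$ and write $g=g_\sfp(s)$. We pad $\bfX$ with $N-n$ known coordinates of full power and apply an estimator designed for dimension $N$. The resulting error is a positive combination of that estimator's total risk and of its error in directions orthogonal to the mean. The main step bounds the second quantity by the first.

\subsection{Noncentral Chi-Square Identities}
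For $\bfx\in\bbR^d$ with $\|\bfx\|^2=u$ and $\bfY=\bfx+\sqrt s\bfZ$, write $\av{\psi}_{d,u}=\bbE[\psi(\|\bfY\|^2)]$. The following identities are standard; see, e.g., \cite{Bock}.

\begin{lemma}\label{lem:chi}
For measurable $\psi$ of at most polynomial growth,
\begin{align}
\partial_u\av{\psi}_{d,u}&=\frac{1}{2s}\left(\av{\psi}_{d+2,u}-\av{\psi}_{d,u}\right),\label{eq:chi1}\\
\bbE[\psi(\|\bfY\|^2)\bfY]&=\av{\psi}_{d+2,u}\,\bfx,\label{eq:chi2}\\
\bbE[\psi(\|\bfY\|^2)\bfY\bfY^{\mathsf T}]&=s\av{\psi}_{d+2,u}\,\bfI_d+\av{\psi}_{d+4,u}\,\bfx\bfx^{\mathsf T}.\label{eq:chi3}
\end{align}
\end{lemma}
\begin{IEEEproof}
The variable $\|\bfY\|^2/s$ is chi-square with $d+2K$ degrees of freedom, where $K$ is Poisson with mean $u/(2s)$. Differentiating the Poisson weights gives \eqref{eq:chi1}. Differentiating the Gaussian density gives $\bbE[H(\bfY)\bfY]=\bfx\,\bbE[H(\bfY)]+s\nabla_\bfx\bbE[H(\bfY)]$. Apply this first with $H(\bfy)=\psi(\|\bfy\|^2)$ and then with $H(\bfy)=\psi(\|\bfy\|^2)y_i$, using \eqref{eq:chi1} each time.
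\end{IEEEproof}

\subsection{A Bound on the Tangential Error}
Let $\phi$ be bounded and measurable, and consider the estimator $\bfd(\bfy)=\phi(\|\bfy\|^2)\bfy$ on $\bbR^N$. By \eqref{eq:chi2} and \eqref{eq:chi3}, for $\|\bfx\|^2=u$,
\begin{equation}\label{eq:matrix}
\bbE\left[(\bfd(\bfY)-\bfx)(\bfd(\bfY)-\bfx)^{\mathsf T}\right]=\beta(u)\bfI_N+\gamma(u)\bfx\bfx^{\mathsf T},
\end{equation}
where
\begin{equation}
\beta(u)=s\av{\phi^2}_{N+2,u},\qquad \gamma(u)=\av{\phi^2}_{N+4,u}-2\av{\phi}_{N+2,u}+1.
\end{equation}
Thus $\beta(u)$ is the mean squared error along any direction orthogonal to $\bfx$, and the total risk is $r(u)=N\beta(u)+u\gamma(u)$.

\begin{lemma}\label{lem:tan}
For every $t>0$,
\begin{equation}\label{eq:tan}
\beta(t)-g\le\frac{1}{2tk(t)}\int_0^t\left(r(u)-Ng\right)k(u)\,\rmd u.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:chi1}, $2\beta'(u)=\av{\phi^2}_{N+4,u}-\av{\phi^2}_{N+2,u}$. Therefore
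\begin{equation}
\gamma(u)=2\beta'(u)+\av{(1-\phi)^2}_{N+2,u}.
\end{equation}
Every real number $a$ satisfies $\sfp(1-a)^2+sa^2\ge g$. Averaging this at $a=\phi$ gives $\av{(1-\phi)^2}_{N+2,u}\ge(g-\beta(u))/\sfp$. With $\tilde\beta=\beta-g$, it follows that
\begin{equation}\label{eq:ode}
r(u)-Ng\ge\left(N-\frac u\sfp\right)\tilde\beta(u)+2u\tilde\beta'(u).
\end{equation}
The function $k$ satisfies
\begin{equation}\label{eq:k}
\left(2uk(u)\right)'=\left(N-\frac u\sfp\right)k(u).
\end{equation}
Hence the right side of \eqref{eq:ode}, multiplied by $k(u)$, is the derivative of $2uk(u)\tilde\beta(u)$. This product vanishes at $u=0$, and integrating over $[0,t]$ proves \eqref{eq:tan}.
\end{IEEEproof}

\subsection{Mass and Power of the Lift}
Since $\rme^{-u/(2\sfp)}$ is decreasing, $\int_0^Tk(u)\,\rmd u\ge2Tk(T)/N$. Thus
\begin{equation}
m\ge\bbE\left[\theta+\frac{n-N\theta}{N}\right]=\frac nN.
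\end{equation}
The peak constraint on $\bfX^\uparrow$ holds because $\mu$ is supported on $[0,N\sfP]$. By \eqref{eq:k}, $\int_0^T(u-N\sfp)k(u)\,\rmd u=-2\sfp Tk(T)$, and so
\begin{equation}
\int(u-N\sfp)\,\mu(\rmd u)=\bbE\left[\theta(T-N\sfp)-\sfp(n-N\theta)\right]=\bbE\|\bfX\|^2-n\sfp=0.
\end{equation}
Hence $\bbE\|\bfX^\uparrow\|^2=N\sfp$, and the first inequality in \eqref{eq:deficit} follows from \eqref{eq:linear}.

\subsection{Padding the Input}
Take $\bfd(\bfy)=\bbE[\bfX^\uparrow\mid\bfX^\uparrow+\sqrt s\bfZ=\bfy]$. This map is smooth and bounded. By isotropy it has the form $\phi(\|\bfy\|^2)\bfy$. Its Jacobian is the conditional covariance matrix divided by $s$, which is bounded. Hence $\phi$ is bounded, and $\phi(q)\to0$ as $q\to\infty$. Lemma~\ref{lem:tan} applies to this estimator, and
\begin{equation}\label{eq:bayes}
\int r\,\rmd\mu=m\cdot\mmse(\bfX^\uparrow;s).
\end{equation}

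Let $\bfY=\bfX+\sqrt s\bfZ$, and let $\bfY'\in\bbR^{N-n}$ be independent of $(\bfX,\bfY)$, with independent $\mathcal N(\sqrt\sfP,s)$ coordinates. Then $(\bfY,\bfY')$ is a noisy observation of the vector $(\bfX,\sqrt\sfP,\dots,\sqrt\sfP)$, whose squared norm is $T$. Estimate $\bfX$ by the first $n$ coordinates of $\bfd(\bfY,\bfY')$, that is, by
\begin{equation}
\hat\bfX=\phi\left(\|\bfY\|^2+\|\bfY'\|^2\right)\bfY.
\end{equation}
Summing the first $n$ diagonal entries of \eqref{eq:matrix} gives
\begin{equation}\label{eq:partial}
\bbE\left[\|\hat\bfX-\bfX\|^2\mid\bfX\right]=n\beta(T)+\gamma(T)\|\bfX\|^2=\theta\,r(T)+(n-N\theta)\beta(T).
\end{equation}

Since $\bfY'$ is independent of $(\bfX,\bfY)$,
\begin{equation}
\bbE\|\hat\bfX-\bfX\|^2=\mmse(\bfX;s)+\bbE\left\|\hat\bfX-\bbE[\bfX\mid\bfY]\right\|^2.
\end{equation}
The last term is positive. Otherwise, by continuity, $\bbE[\bfX\mid\bfY=\bfy]=\phi(\|\bfy\|^2+\|\bfy'\|^2)\bfy$ for all $\bfy\ne\mathbf 0$ and all $\bfy'$. Letting $\|\bfy'\|\to\infty$ would give $\bbE[\bfX\mid\bfY]=\mathbf 0$, and then $\bbE\|\bfX\|^2=\bbE[\bfX\cdot\bfY]=0$, contrary to \eqref{eq:hyp}. Consequently,
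\begin{align}
\mmse(\bfX;s)-ng&<\bbE\left[\theta\left(r(T)-Ng\right)+(n-N\theta)\left(\beta(T)-g\right)\right]\label{eq:s1}\\
&\le\int\left(r-Ng\right)\rmd\mu\label{eq:s2}\\
&=m\left(\mmse(\bfX^\uparrow;s)-Ng\right),\label{eq:s3}
\end{align}
where \eqref{eq:s1} uses \eqref{eq:partial}; \eqref{eq:s2} uses Lemma~\ref{lem:tan}, the inequality $n-N\theta\ge0$ and the definition \eqref{eq:mu}; and \eqref{eq:s3} uses \eqref{eq:bayes}. This proves \eqref{eq:deficit}. Replacing $m$ by its lower bound $n/N$ in \eqref{eq:deficit} and dividing by $n$ gives \eqref{eq:lift}.

\section{Proof of Theorem~\ref{thm:cap}}\label{sec:cap}

\subsection{Monotonicity}
The laws of the inputs in $\cF_n$ form a weakly compact set. On this set $\mmse(\cdot\,;s)$ is upper semicontinuous, because it is the infimum of the risks of bounded continuous estimators. It is also bounded by $n\sfP$, so Fatou's lemma shows that $J_\omega$ is upper semicontinuous. Hence $V_n$ is attained at some $\bfX$.

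Since $V_n>0$, we have $\bbE\|\bfX\|^2=n\sfp'$ with $0<\sfp'\le\sfp$. Apply Theorem~\ref{thm:lift} with $\sfp'$ in place of $\sfp$ and with $N=n+1$. The lift belongs to $\cF_{n+1}$, and integrating \eqref{eq:lift} gives $V_n/n<V_{n+1}/(n+1)$. By \eqref{eq:linear}, the latter is at most $G_\omega(\sfp)$. This proves \eqref{eq:mono} and the upper bound in \eqref{eq:sandwich}.

\subsection{The MMSE of the Sphere}
At unit noise variance, the conditional mean of $\bfX_{\sqrt\lambda}\in\bbR^n$ is \cite{DAPS}
\begin{equation}\label{eq:delta}
\bfd_{n,\lambda}(\bfy)=\nabla\log L_n(\sqrt\lambda\|\bfy\|)=\sqrt\lambda\,\sfh_{\frac n2}(\sqrt\lambda\|\bfy\|)\frac{\bfy}{\|\bfy\|}.
\end{equation}
For any $\bfx$ with $\|\bfx\|^2=\lambda$, define
\begin{equation}
A_n(\lambda)=\bbE\left[\sfh^2_{\frac n2}(\sqrt\lambda\|\bfZ\|)\right],\qquad
B_n(\lambda)=\bbE\left[\sfh^2_{\frac n2}(\sqrt\lambda\|\bfx+\bfZ\|)\right].
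\end{equation}
By orthogonality and scaling,
\begin{equation}\label{eq:sphere}
\mmse(\bfX_\sfR;s)=\sfR^2\left(1-B_n(\sfR^2/s)\right).
\end{equation}

\begin{lemma}\label{lem:B}
For $z>0$, the sequence $B_n(nz)$ is strictly decreasing in $n$. For $\lambda>0$, we have $B_n(\lambda)>B_\infty(\lambda/n)$, and, if $n\ge2$, $B_n(\lambda)<B_\infty(\lambda/(n-1))$.
\end{lemma}
\begin{IEEEproof}
The first claim is \eqref{eq:lift} for the sphere, by Remark~\ref{rem:lift} and \eqref{eq:sphere}. The linear bound \eqref{eq:linear} gives $B_n(nz)\ge B_\infty(z)$, and strict monotonicity makes this strict.

For the last claim, take $s=1$ and $\bfY=\bfx+\bfZ$ with $\|\bfx\|^2=\lambda$. Write $B=B_n(\lambda)$ and $\bfd=\bfd_{n,\lambda}(\bfY)=\phi(\|\bfY\|^2)\bfY$. By isotropy and the orthogonality principle, $\bbE[\bfx\cdot\bfd]=\bbE\|\bfd\|^2=\lambda B$. The component of $\bfd$ along $\bfx$ therefore has second moment at least $\lambda B^2$. Also, \eqref{eq:chi2} gives $\av{\phi}_{n+2,\lambda}=B$. By \eqref{eq:chi3}, each of the $n-1$ components orthogonal to $\bfx$ has second moment $\av{\phi^2}_{n+2,\lambda}$, which exceeds $B^2$ because $\phi$ is strictly decreasing. Hence $\lambda B>(\lambda+n-1)B^2$, that is, $B<\lambda/(\lambda+n-1)$.
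\end{IEEEproof}

Now take $\sfR^2=n\sfp$, so that $\bfX_\sfR\in\cF_n$. For $n\ge2$, Lemma~\ref{lem:B} and \eqref{eq:sphere} give
\begin{equation}
\mmse(\bfX_\sfR;s)>\frac{(n-1)\sfR^2s}{(n-1)s+\sfR^2}=(n-1)\,g_{\sfR^2/(n-1)}(s).
\end{equation}
Integrating against $\omega$ yields the lower bound in \eqref{eq:sandwich}. The remaining claims follow because $G_\omega$ is increasing.

\section{Proof of Theorem~\ref{thm:thr}}\label{sec:thr}

\subsection{The Optimality Condition}
The next lemma is known for the three weights of interest \cite{Berry,DAPS,FBD22,LXX}. We include a proof that covers every weight. Let
\begin{equation}
f_n(\sfR)=\int\left[A_n(\sfR^2/s)+B_n(\sfR^2/s)-1\right]\omega(\rmd s).
\end{equation}

\begin{lemma}\label{lem:opt}
The input $\bfX_\sfR$ is optimal if and only if $f_n(\sfR)\le0$. The function $f_n$ is strictly increasing, and $\bar\sfR_n>0$ is its unique zero.
\end{lemma}
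\begin{IEEEproof}
Let $r_s(u)$ be the risk, at a point of squared norm $u$, of the conditional mean estimator designed for $\bfX_\sfR$ and noise variance $s$. Put $\Phi(u)=\int r_s(u)\,\omega(\rmd s)$. We have $r_s(0)=\sfR^2A_n(\sfR^2/s)$ and $r_s(\sfR^2)=\mmse(\bfX_\sfR;s)$. Hence
\begin{equation}
\Phi(\sfR^2)=J_\omega(\bfX_\sfR),\qquad\Phi(0)-\Phi(\sfR^2)=\sfR^2f_n(\sfR).
\end{equation}
By Lemma~\ref{lem:convex} in the Appendix, $\Phi$ is convex. If $f_n(\sfR)\le0$, then every admissible $\bfX$ satisfies $J_\omega(\bfX)\le\bbE[\Phi(\|\bfX\|^2)]\le\Phi(\sfR^2)$, so $\bfX_\sfR$ is optimal.

Suppose instead that $f_n(\sfR)>0$. Let $\bfX^\epsilon$ equal $\mathbf 0$ with probability $\epsilon$ and $\bfX_\sfR$ otherwise, and let $\bfd^\epsilon_s$ be its conditional mean estimator. Then
\begin{equation}
J_\omega(\bfX^\epsilon)\ge(1-\epsilon)J_\omega(\bfX_\sfR)+\epsilon\int\bbE\|\bfd_s^\epsilon(\sqrt s\bfZ)\|^2\,\omega(\rmd s).
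\end{equation}
As $\epsilon\to0$, bounded convergence shows that the integral tends to $\Phi(0)>J_\omega(\bfX_\sfR)$. Thus $\bfX_\sfR$ is not optimal.

Finally, $A_n$ is strictly increasing. The function $B_n$ is nondecreasing, because $1-B_n(\lambda)=\mmse(\bfX_1;1/\lambda)$ for the uniform unit vector $\bfX_1$. Both are continuous, with limits $0$ at zero and $1$ at infinity. So $f_n$ is continuous, strictly increasing, and changes sign.
\end{IEEEproof}

\subsection{The Risk at the Origin}\label{sec:A}
It remains to prove the analogue of Lemma~\ref{lem:B} for $A_n$. The divergence of $\bfd_{n,\lambda}$ is the trace of the conditional covariance matrix, so
\begin{equation}\label{eq:riccati}
\dv\bfd_{n,\lambda}+\|\bfd_{n,\lambda}\|^2=\lambda.
\end{equation}
Gaussian integration by parts then gives
\begin{equation}\label{eq:stein}
\bbE\left[\bfZ\cdot\bfd_{n,\lambda}(\bfZ)\right]=\lambda\left(1-A_n(\lambda)\right).
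\end{equation}

\begin{lemma}\label{lem:A}
For $z>0$, the sequence $A_n(nz)$ is strictly decreasing in $n$. For $\lambda>0$, we have $A_n(\lambda)>A_\infty(\lambda/n)$, and, if $n\ge2$, $A_n(\lambda)<A_\infty(\lambda/(n-1))$.
\end{lemma}
\begin{IEEEproof}
Let $N=n+1$, and let $\bfO$ consist of the first $n$ rows of a Haar distributed $N\times N$ orthogonal matrix. Define on $\bbR^N$ the smooth vector field
\begin{equation}
\bfF(\bfy)=\frac Nn\,\bbE\left[\bfO^{\mathsf T}\bfd_{n,nz}(\bfO\bfy)\right].
\end{equation}
It commutes with orthogonal maps, so $\bfF(\bfy)=v(\|\bfy\|)\bfy/\|\bfy\|$ for a smooth function $v$. For a unit vector $\bfe$ we have $\bbE\|\bfO\bfe\|^2=n/N$. The Cauchy--Schwarz inequality applied to $\bfe\cdot\bfF(\bfy)$ therefore gives
\begin{equation}
\|\bfF(\bfy)\|^2\le\frac Nn\,\bbE\|\bfd_{n,nz}(\bfO\bfy)\|^2.
\end{equation}
Also, $\dv\bfF(\bfy)=\frac Nn\bbE[(\dv\bfd_{n,nz})(\bfO\bfy)]$. Adding these two relations and using \eqref{eq:riccati}, we obtain $\dv\bfF+\|\bfF\|^2\le Nz$. In terms of $\rho=\|\bfy\|$,
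\begin{equation}\label{eq:sub}
v'+\frac{N-1}{\rho}v+v^2\le Nz.
\end{equation}
By \eqref{eq:riccati} in dimension $N$, the radial profile $v_\star(\rho)=\sqrt{Nz}\,\sfh_{N/2}(\sqrt{Nz}\rho)$ of $\bfd_{N,Nz}$ satisfies \eqref{eq:sub} with equality. Subtracting shows that
\begin{equation}
\rho\mapsto\rho^{N-1}\left(v_\star(\rho)-v(\rho)\right)\exp\left(\int_0^\rho(v_\star+v)\right)
\end{equation}
is nondecreasing. It vanishes at $0$, so $v\le v_\star$. The inequality is strict for large $\rho$. Indeed, $v_\star(\rho)\to\sqrt{Nz}$, whereas $v\le\frac Nn\sqrt{nz}\,\bbE\|\bfO\bfe\|<\sqrt{Nz}$ because $\|\bfO\bfe\|$ is not constant. Since $\bfO\bfZ$ is standard Gaussian in $\bbR^n$, two applications of \eqref{eq:stein} give
\begin{equation}
Nz\left(1-A_N(Nz)\right)=\bbE\left[\bfZ\cdot\bfd_{N,Nz}(\bfZ)\right]>\bbE\left[\bfZ\cdot\bfF(\bfZ)\right]=Nz\left(1-A_n(nz)\right).
\end{equation}
This proves the monotonicity.

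For the bounds, note that $A_\infty$ is the inverse of the increasing map $a\mapsto a/(1-a)^2$ on $(0,1)$. Put $A=A_n(\lambda)$, $\rho=\|\bfZ\|$ and $h=\sfh_{n/2}(\sqrt\lambda\rho)$. Then $\bbE[h^2]=A$, and \eqref{eq:stein} reads $\bbE[\rho h]=\sqrt\lambda(1-A)$. The Cauchy--Schwarz inequality gives $\lambda(1-A)^2\le nA$, that is, $A\ge A_\infty(\lambda/n)$. Strict monotonicity in $n$ makes this strict.

In the other direction, $h$ is increasing in $\rho$ and $h/\rho$ is decreasing. Apply Chebyshev's association inequality, first under the law of $\rho$ and then under that law reweighted by $\rho$, to get
\begin{equation}
\bbE[\rho]\,\bbE[h]\le\bbE[\rho h],\qquad\bbE[h^2]\,\bbE[\rho]\le\bbE[\rho h]\,\bbE[h].
\end{equation}
Together these give $A\,(\bbE[\rho])^2\le\lambda(1-A)^2$. For $n\ge2$, the chi density satisfies $\bbE[\rho]=(n-1)\bbE[1/\rho]$, so Jensen's inequality yields $(\bbE[\rho])^2>n-1$. Hence $A<A_\infty(\lambda/(n-1))$.
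\end{IEEEproof}

\subsection{Comparing the Thresholds}
By Lemmas~\ref{lem:B} and~\ref{lem:A}, $f_{n+1}(\sqrt{(n+1)z})<f_n(\sqrt{nz})$ for every $z>0$. At $z=\bar\sfR_n^2/n$ the right side is zero, so Lemma~\ref{lem:opt} gives $\bar\sfR_{n+1}^2/(n+1)>\bar\sfR_n^2/n$.

The same two lemmas and \eqref{eq:c} give $f_n(c\sqrt n)>0$ for all $n$, and $f_n(c\sqrt{n-1})<0$ for $n\ge2$. Together with $\bar\sfR_1>0$, this proves \eqref{eq:inter} and completes the proof of Theorem~\ref{thm:thr}.

\section{Conclusion}
For the degraded wiretap channel with white Gaussian noise and fixed peak and average powers per dimension, every additional dimension strictly increases the secrecy-capacity per dimension. The reason is that each input can be lifted to one that is harder to estimate, per dimension, at every noise level. Under the amplitude constraint alone, the normalized small amplitude regime also grows with the dimension, and its boundary lies between two consecutive asymptotic values.

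The peak constraint enters the proof through the sign of $n-N\theta$ in \eqref{eq:s2}. We do not know whether monotonicity persists when it is replaced by a general convex cost on $\|\bfX\|^2/n$. It is also open for $n$ uses of a fixed MIMO channel with unequal gains that share one peak energy budget.

\appendix[Convexity of the Risk of the Sphere Estimator]
The following lemma is a differential form of \cite[Theorem~2]{LXX}. The argument is due to the authors of \cite{LXX} and is included for completeness.

\begin{lemma}\label{lem:convex}
For all $n\ge1$, $\sfR>0$ and $s>0$, the risk $r_s(u)$ defined in the proof of Lemma~\ref{lem:opt} is convex in $u\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $D_s(u)$ be the relative entropy of $\bfx+\sqrt s\bfZ$ with respect to $\bfX_\sfR+\sqrt s\bfZ$, where $\|\bfx\|^2=u$. The mismatched estimation formula \cite{Verdu} gives $D_s(u)=\frac12\int_s^\infty r_t(u)t^{-2}\,\rmd t$, and $r_t(u)$ is continuous in $t$. Thus $r_s=2s^2\lim_{s'\downarrow s}(D_s-D_{s'})/(s'-s)$. It suffices to show that $D_s''(u)$ is nonincreasing in $s$.

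A direct computation gives
\begin{equation}
D_s(u)=\frac{u+\sfR^2}{2s}-\av{\ell}_{n,u},\qquad\ell(q)=\log L_n(\sfR\sqrt q/s).
\end{equation}
Integration by parts turns \eqref{eq:chi1} into $\partial_u\av{\psi}_{d,u}=\av{\psi'}_{d+2,u}$, so $D_s''(u)=-\av{\ell''}_{n+4,u}$. With $\Theta(\xi)=\sum_k\rme^{-j_k^2\xi}$, the product in \eqref{eq:h} yields
\begin{equation}
-\ell''(q)=\sum_{k\ge1}\left(q+\frac{s^2j_k^2}{\sfR^2}\right)^{-2}=\int_0^\infty t\,\rme^{-tq}\,\Theta\!\left(\frac{s^2t}{\sfR^2}\right)\rmd t.
\end{equation}
The average $\av{\cdot}_{d,u}$ of $q\mapsto\rme^{-tq}$ is $(1+2st)^{-d/2}\rme^{-ut/(1+2st)}$. Substituting $\tau=t/(1+2st)$, we find
\begin{equation}
D_s''(u)=\int_0^{\frac1{2s}}\tau\,\rme^{-u\tau}(1-2s\tau)^{\frac n2-1}\,\Theta(\xi)\,\rmd\tau,\qquad\xi=\frac{s^2\tau}{\sfR^2(1-2s\tau)}.
\end{equation}
As $s$ increases, the interval of integration shrinks and $\xi$ increases. For $n\ge2$, the integrand therefore decreases.

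For $n=1$, write $(1-2s\tau)^{-1/2}\Theta(\xi)=\frac{\sfR}{s\sqrt\tau}\sqrt\xi\,\Theta(\xi)$. Here $j_k=(k-\frac12)\pi$, and Poisson summation followed by Jacobi's triple product gives
\begin{equation}
2\sqrt{\pi\xi}\,\Theta(\xi)=\sum_{k\in\mathbb Z}(-1)^k\rme^{-k^2/\xi}=\prod_{k\ge1}\left(1-\rme^{-2k/\xi}\right)\left(1-\rme^{-(2k-1)/\xi}\right)^2.
\end{equation}
This is decreasing in $\xi$, so the integrand again decreases in $s$.
\end{IEEEproof}

\end{document}
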